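# Counting and Compiling Multi-label Confidence Sets Faster than Enumerating Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-label conformal classifier answers each input with a confidence set of labelsets. When the loss is modular and the valid labelsets are given by a smooth deterministic decomposable circuit of size $s$, this set can be listed with polynomial delay, at a total cost proportional to its cardinality $K$. In this paper, we show that the set can be obtained exactly at a much lower cost. First, we count it and compile it into a tractable circuit in time $s+\sqrt{sK}$ for decision diagrams and $s+s^{1/3}K^{2/3}$ for general circuits, up to factors polynomial in the number of labels. Then, we bring the exponent of $K$ arbitrarily close to $1/2$ for general circuits. Finally, we prove unconditional lower bounds on the size of the compiled set. The first bound is optimal for $K\ge s$ and the second for $s\le K\le s^4$. For $K=s^t$, the worst-case size is $\sqrt K\cdot s^{\frac12\log_3t\pm O(\log\log t)}$, so no fixed power of $s$ suffices to reach $\sqrt K$.

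## 1 INTRODUCTION

The scores of a neural classifier say little about how often it is wrong. **Conformal prediction** addresses this by returning a **confidence set**: all the outputs whose loss is below a threshold calibrated on held-out data [Papadopoulos et al., 2002]. With $n$ labels there are $2^n$ candidate outputs, so producing this set is an algorithmic problem in its own right.

Ledaguenel et al. [2026] solve it with polynomial delay when the loss is modular and a decomposable circuit describes the valid labelsets. At high coverage rates, however, the cardinality $K$ of the set becomes the bottleneck. They give a counting variant of their algorithm, without a complexity bound, and suggest compressing large sets into circuits.

In this paper, we ask **how much cheaper it is to obtain a confidence set exactly than to list it**. We measure the cost in terms of $K$ and of the size $s$ of the circuit, since $K$ may be too large for enumeration and still tiny compared to $2^{n/2}$.

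Table 1 gives the answer. Each bound is the running time of a deterministic algorithm that computes $K$ and a tractable circuit for the set. Each is also a worst-case lower bound on the size of any DNNF for the set. The algorithms work for arbitrary real weights and also find the $k$-th most conforming labelset without listing the previous ones.

| Prior knowledge | Range | Cost |
|---|---|---|
| Sequential circuits (e.g. decision diagrams) | $K\ge s$ | $\sqrt{sK}$ |
| sd-DNNF | $s\le K\le s^4$ | $s^{1/3}K^{2/3}$ |
| sd-DNNF | $K=s^t$, $t\ge4$ fixed | $\sqrt K\cdot s^{\frac12\log_3t\pm O(\log\log t)}$ |

Table 1: Worst-case cost of compiling a confidence set, up to factors $n^{O(1)}s^{o(1)}$. Proposition 9 is the precise statement.

**Outline** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 reduces our problems to the computation of covers, which Section 5 constructs. Section 6 proves the lower bounds and Section 7 concludes. Two proofs are given in the Appendix.

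## 2 RELATED WORKS

Ranked enumeration produces the $k$ best paths of a graph [Eppstein, 1998] or the $k$ best models of a circuit [Amarilli et al., 2024], in time at least linear in $k$. Kocan [2013] stores the $k$ best paths of an acyclic graph in a decision diagram and evaluates this approach experimentally. To our knowledge, no worst-case bound sublinear in $k$ was known for selecting the $k$-th one.

The meet-in-the-middle method [Horowitz and Sahni, 1974] handles a linear inequality in time about $2^{n/2}$, and yields decision diagrams of that size [Hosaka et al., 1997]. These bounds do not improve when there are few solutions. Output-sensitive subset sum algorithms [Bringmann and Nakos, 2020] depend on a different parameter, the number of distinct sums.

Our algorithms adapt three known ideas. Pruning follows approximate knapsack counting [Gopalan et al., 2011] and the lossy trimming of Tziavelis et al. [2023]. Splitting follows depth reduction [Valiant et al., 1983] and rectangle covers [Bova et al., 2016], with model counts in place of degrees or numbers of variables. Dividing an imbalance by three with each cut is folklore in tree bisection.

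Regarding lower bounds, de Colnet [2020] shows that a linear inequality can require DNNF size $2^{\Omega(\sqrt n)}$. We borrow his restriction to models lying exactly on the threshold. We also use linear codes, which are a classical source of such bounds [Ďuriš et al., 2004], their realizations on trees [Forney, 2001], and intersecting codes [Cohen and Lempel, 1985].

Finally, Gollapudi et al. [2026] obtain compact conformal predictions by changing the predicted set. Here the set is kept unchanged.

## 3 PRELIMINARIES

Let $\mathbf Y=\{Y_1,\dots,Y_n\}$ be boolean variables, with $n\ge2$. An instance assigns values to a subset of $\mathbf Y$, and a **labelset** is an instance on all of $\mathbf Y$. The empty instance is written $[\,]$. For sets $A,B$ of instances on disjoint variables, $A\times B$ is the set of their combinations. The notation $O^*$ hides a factor polynomial in $n$.

### 3.1 BOOLEAN CIRCUITS

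We follow Darwiche and Marquis [2002]. A circuit has literals or constants at its leaves and $\wedge$ or $\vee$ at its internal nodes. Its size is its number of edges, and its depth is the length of its longest path. For a node $u$, we write $\mathrm{var}(u)$ for the variables below it, $\mathrm{mod}(u)$ for its models on these variables, and $\#u=|\mathrm{mod}(u)|$.

A circuit is in **DNNF** if the children of each $\wedge$-node have disjoint variables. It is in **sd-DNNF** if, moreover, the children of each $\vee$-node have the same variables (smoothness) and disjoint sets of models (determinism). All counts $\#u$ can then be computed in one pass.

A **certificate** of $u$ is a tree without $\bot$, obtained from $u$ by keeping all children of each $\wedge$-node reached and one child of each $\vee$-node reached. In an sd-DNNF, the certificates of $u$ are in bijection with $\mathrm{mod}(u)$.

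An sd-DNNF is **normal** if all its nodes are satisfiable and its $\wedge$-nodes are binary. If it has depth $d\ge1$, the models of any node can be listed in time $O^*(d)$ each, by running through its certificates and skipping nodes without variables.

A circuit is **sequential** if each $\wedge$-node has at most one child that is not a leaf. This covers the absence of prior knowledge, with size $O(n)$. It also covers ordered binary decision diagrams (OBDD), which can be made complete at the cost of a factor $O(n)$, and therefore path constraints in acyclic graphs [Ledaguenel et al., 2025].

### 3.2 CONFIDENCE SETS

We are given an sd-DNNF $\kappa$ of size at most $s$ with $\mathrm{var}(\kappa)=\mathbf Y$, a vector of scores $\mathbf a$, a modular loss $\sum_if_i(a_i,y_i)$ and a threshold $\tau$. We assume that $\kappa$ is satisfiable, which can be tested in linear time. The **weight** $w(\mathbf z)$ of an instance is the sum of $f_i(a_i,z_i)$ over the variables it assigns. The confidence set is
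$$C=\{\mathbf y\in\mathrm{mod}(\kappa)\mid w(\mathbf y)\le\tau\},\qquad K=\max(1,|C|).$$

Additions and comparisons of weights have unit cost. In the algorithms, we break ties by replacing $w(\mathbf z)$ with $(w(\mathbf z),\sum_i2^iz_i)$ and $\tau$ with $(\tau,2^{n+1})$, ordered lexicographically. This preserves additivity and $C$. We write $\mathrm{Top}_k$ for the $k$ lightest models of $\kappa$, or all of them if there are fewer than $k$.

## 4 COVERS

In this section, we give a sufficient condition for fast counting and compilation.

**Definition 1** (Cover). *A $k$-cover is a family of pairs $(A_i,B_i)$ of nonempty explicit lists of instances, on complementary sets of variables that may depend on $i$. The products $A_i\times B_i$ must be pairwise disjoint and satisfy*
$$\mathrm{Top}_k\subseteq\bigcup_iA_i\times B_i\subseteq\mathrm{mod}(\kappa).$$
*The size of the cover is $\sum_i(|A_i|+|B_i|)$.*

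**Example 1.** Let $\kappa$ be a complete OBDD, whose models are its paths from the source to the accepting sink. Let $L_v$ hold the $\lceil\sqrt k\rceil$ lightest paths from the source to $v$, and $L'_v$ those from $v$ to the sink. Take the pair $(L_{\mathrm{sink}},\{[\,]\})$ and, for each edge $e=(u,v)$, the pair
$$(\{pe\mid p\in L_u\}\setminus L_v,\ L'_v),$$
omitting pairs with an empty list.

Once a prefix of a path is outside its list, so are all longer prefixes. Hence a path outside $L_{\mathrm{sink}}$ leaves the lists on exactly one edge $(u,v)$. If its remainder is not in $L'_v$, then $L_v\times L'_v$ contains at least $k$ lighter paths. We thus have a $k$-cover of size $O(s\sqrt k)$.

**Proposition 1.** *Suppose that a $k$-cover can be computed in time $T(k)$, with $T$ nondecreasing. Then $|C|$ and an sd-DNNF for $C$ can be computed in time $O^*(T(2K))$, and the $k$-th lightest model of $\kappa$ in time $O^*(T(k))$.*

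*Proof.* Compute a $k$-cover and sort each $B_i$ by weight. For $\mathbf z\in A_i$, the instances $\mathbf z'\in B_i$ with $\mathbf{zz}'\in C$ form an initial segment, whose length $r_i(\mathbf z)$ is found by binary search. Let $c$ be the sum of these lengths.

If $|C|\ge k$, then $\mathrm{Top}_k\subseteq C$ and $c\ge k$. If $|C|<k$, then $C\subseteq\mathrm{Top}_k$ and $c=|C|$. We try $k=1,2,4,\dots$ until $c<k$. This takes at most $n+2$ trials and ends with $k\le2K$.

View instances as conjunctions of literals. Let $\beta_{i,r}$ be the disjunction of the first $r$ members of $B_i$, built from $\beta_{i,r-1}$ with one more $\vee$-node. Then
$$\bigvee_i\ \bigvee_{\mathbf z\in A_i,\ r_i(\mathbf z)>0}\mathbf z\wedge\beta_{i,r_i(\mathbf z)}$$
is an sd-DNNF for $C$. Its size is $O(n)$ times that of the cover.

For selection, the sets $\{\mathbf z\}\times B_i$ form $m\le T(k)$ sorted arrays with random access. The $k$-th smallest element of $m$ sorted arrays can be found in $O(m\log(2k))$ operations [Frederickson and Johnson, 1982]. □

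**Remark 1.** The proposition extends to the other losses of Ledaguenel et al. [2026]. Semantic conditioning only shifts $\tau$, by their Equation 9. A weighted functional encoding in sd-DNNF defines a modular loss on labels and auxiliary variables, whose confidence set is in bijection with the original one. In that case $n$ also counts the auxiliary variables.

**Remark 2.** Determinism matters for counting. The negation of a CNF has a small smooth DNNF. Counting in time $s^{O(1)}K^{1-\varepsilon}$ for such circuits would therefore decide satisfiability in time $2^{(1-\varepsilon)n}$ times a polynomial.

## 5 COMPUTING SMALL COVERS

We first prune $\kappa$ until it has $O(k)$ models. We then split the remaining models into products, without looking at the weights again.

### 5.1 PRUNING

**Lemma 2.** *In time $O^*(s)$ one can build a normal circuit $\kappa'$ of depth $O(n^2)$ such that*
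$$\mathrm{Top}_k\subseteq\mathrm{mod}(\kappa')\subseteq\mathrm{mod}(\kappa)\quad\text{and}\quad\#\kappa'\le3k.$$
*If $\kappa$ is sequential, so is $\kappa'$.*

*Proof.* See Appendix A.1. □

### 5.2 SPLITTING

**Lemma 3.** *Let $A$ be a normal circuit of size $m$ and depth $d$, and let $1\le R<\#A$. In time $O^*(m)$ one can build at most $m$ pairs $(O_u,P_u)$ of normal circuits, of depth $O(d)$ and sharing $O(m)$ edges in total, such that the products $\mathrm{mod}(O_u)\times\mathrm{mod}(P_u)$ partition $\mathrm{mod}(A)$ and*
$$\sum_u\#O_u\le\frac{d\cdot\#A}R,\qquad\sum_u\#P_u\le mR^2.$$
*If $A$ is sequential, the second sum is at most $mR$.*

*Proof.* Call a node $u$ *large* if $\#u>R$. The root is large and the leaves are not. Mark every edge from a large $\vee$-node to a large child. Also mark the edge from each large $\wedge$-node to its first large child, if it has one. Let $H$ be the set of nodes reachable from the root along marked edges.

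In a certificate, at most one marked edge leaves each node. Following these edges from the root therefore assigns a unique maximal path to each model of $A$.

Set $O_{\mathrm{root}}=\top$. For any other $u\in H$, let $O_u$ be a disjunction with one child for each marked edge $(p,u)$ with $p\in H$. This child is $O_p$ if $p$ is a $\vee$-node, and $O_p\wedge u'$ if $p$ is a $\wedge$-node with other child $u'$. By induction, $\mathrm{var}(O_u)=\mathrm{var}(A)\setminus\mathrm{var}(u)$, so the new nodes are smooth and decomposable.

A certificate of $O_u$ consists of a marked path from the root to $u$ and a certificate of each sibling $u'$ along it. Hence pairs of certificates of $O_u$ and of $u$ are in bijection with the certificates of $A$ whose path visits $u$. Since $A$ is deterministic and $u$ is satisfiable, $O_u$ is deterministic. Moreover, $\mathrm{mod}(O_u)\times\mathrm{mod}(u)$ is exactly the set of models whose path visits $u$. A path visits at most $d$ nodes, so
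$$R\sum_{u\in H}\#O_u\le\sum_{u\in H}\#O_u\cdot\#u\le d\cdot\#A.$$

A path can end at two kinds of nodes $u\in H$:

- If $u$ is a $\wedge$-node with no large child, set $P_u=u$. Then $\#P_u\le R^2$.
- If $u$ is a $\vee$-node with $c\ge1$ children that are not large, let $P_u$ be their disjunction. Then $\#P_u\le cR$.

In both cases, $\mathrm{mod}(O_u)\times\mathrm{mod}(P_u)$ is the set of models whose path ends at $u$. This gives the partition and the second bound. In a sequential circuit, a $\wedge$-node has as many models as one of its children, so the first case does not occur. □

**Corollary 4.** *If $\kappa$ is sequential, a $k$-cover can be computed in time $O^*(s+\sqrt{sk})$.*

*Proof.* Let the circuit of Lemma 2 have size $m=O^*(s)$, depth $d$ and $N\le3k$ models. If $N\le m$, return the pair $(\mathrm{mod}(\kappa'),\{[\,]\})$. Otherwise, apply Lemma 3 with $R=\sqrt{N/m}$ and list the models of all resulting circuits. There are at most $(d+1)\sqrt{mN}$ of them. □

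In particular, the $k$-th shortest path of an acyclic graph can be found in time $\sqrt k$ times a polynomial in the size of the graph.

### 5.3 GENERAL CIRCUITS

A $\wedge$-node can divide the models into three equally large factors, so that no single split is balanced. Algorithm 1 corrects the imbalance over $j$ rounds by moving a factor from the larger side to the smaller one. Define
$$U_j(s,k)=s^{(2j-1+3^{-j})/4}\cdot k^{(1+3^{-j})/2}.$$
Thus $U_0=k$, $U_1=s^{1/3}k^{2/3}$ and $U_2=s^{7/9}k^{5/9}$. Comparing exponents gives
$$U_j(s,k)=\big(s^j\cdot k\cdot U_{j-1}(s,k)\big)^{1/3}.\tag{1}$$

**Algorithm 1** Compute a $k$-cover

**Require:** $\kappa$, $w$, $k$, a number of rounds $j$, and a bound $S$ on the size of each circuit $A$ or $B$ built

**Ensure:** the returned family is a $k$-cover

```
1: F ← {(PRUNE(κ, w, k), ⊤)}                                 ▷ Lemma 2
2: for i = 1, ..., j do
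3:     for each pair (A, B) in F at the start of round i do
4:         if #A < #B then swap A and B
5:         if #A > S · #B then
6:             R ← (#A / (S · #B))^(1/3)
7:             replace (A, B) by the pairs (O, B ∧ P)
                   for (O, P) in SPLIT(A, R)                 ▷ Lemma 3
8: return the pairs (mod(A), mod(B)) for (A, B) in F
```

**Proposition 5.** *For every fixed $j\ge1$, a $k$-cover can be computed in time $O^*(s+U_j(s,k))$. Consequently, $C$ can be counted and compiled into an sd-DNNF in time $O^*(s+U_j(s,K))$.*

*Proof.* Whatever the values of $R$, a round multiplies the largest size and depth of a circuit by at most a constant. We can therefore fix in advance a size bound $S=O^*(s)$ and a depth bound $d=O(n^2)$.

Let $N=\#\kappa'\le3k$. By Lemma 3, the products of the current pairs always partition $\mathrm{mod}(\kappa')$, so the output is a $k$-cover. There are at most $S^i$ pairs after round $i$.

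*Size.* For a pair with $\#A\ge\#B$, put $M=\#A$ and $V=\#A\cdot\#B$. The values $V$ always sum to $N$. Let $\Phi_i$ be the sum of the values $M$ after round $i$, so that $\Phi_0=N$.

A pair split in round $i$ contributes to $\Phi_i$ at most
$$dM/R+SR^2\cdot\#B=(d+1)(SMV)^{1/3}.$$
A pair that is not split contributes $M$, which is at most $(SMV)^{1/3}$ because $M\le S\cdot\#B$.

Let $Q_i$ be the sum of $(SMV)^{1/3}$ over the at most $S^{i-1}$ pairs entering round $i$. Then $\Phi_i\le(d+1)Q_i$, and Hölder's inequality gives $Q_i\le(S^iN\Phi_{i-1})^{1/3}$. By Equation 1 and induction,
$$Q_i\le(d+1)^{1/2}U_i(S,N),\qquad\Phi_i\le(d+1)^{3/2}U_i(S,N).$$
The cover has size at most $2\Phi_j=O^*(U_j(s,k))$.

*Time.* The number of pairs never decreases, so scanning the pairs and listing the final models take time $O^*(\Phi_j)$. Sub-circuits are shared, so each split takes time $O^*(S)$.

Suppose that $\nu_i$ pairs are split in round $i$. Each has $V\ge M>S$, which gives both $S\nu_i\le Q_i$ and $S\nu_i\le\min(N,S^i)$. For $i=j$ we use the first bound. For $i<j$ the second gives $S\nu_i\le\sqrt{NS^{j-1}}\le U_j(S,N)$.

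The last claim follows from Proposition 1. □

Since $n\le s$, we obtain time $s^{O(1)}K^{1/2+\varepsilon}$ for every fixed $\varepsilon>0$.

## 6 LOWER BOUNDS

We now show that the circuits produced above are essentially as small as possible, even among DNNFs that are not deterministic.

**Definition 2** (Compilation exponent). *For $t\ge1$, let $\varphi(t)$ be the infimum of the reals $e$ for which some constant $c$ has the following property. For all $n$ and $s$, every confidence set as in Section 3.2 with at most $s^t$ elements has a DNNF of size at most $n^cs^e$. Define $\varphi_{\mathrm{seq}}(t)$ in the same way for sequential input circuits $\kappa$.*

### 6.1 LINEAR CODES

Let $\mathcal L\subseteq\mathbb F_2^n$ be a linear code. For $X\subseteq\mathbf Y$, let $r(X)$ be the dimension of the projection of $\mathcal L$ on $X$, and let $\bar X=\mathbf Y\setminus X$. Put
$$\omega(\mathcal L)=\min_X\max\big(r(X),r(\bar X)\big).$$

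**Lemma 6.** *There are scores and a threshold such that every DNNF $D$ for the binary cross-entropy confidence set with valid labelsets $\mathcal L$ satisfies $|D|+1\ge2^{\omega(\mathcal L)-O(\sqrt n)}$.*

*Proof.* With $a_i=1/(1+e^{w_i})$, the binary cross-entropy equals $\sum_iw_iy_i$ plus a constant. It thus suffices to choose weights $w_i$ and a threshold for this sum.

Let $\delta=\dim\mathcal L$, $\omega=\omega(\mathcal L)$ and $\lambda=\delta-\omega+1$. Call $X$ *small* if $r(\bar X)\ge\omega-1$. Sets of at most one variable are small, and one of $X,\bar X$ is always small. At most $2^\lambda$ codewords agree with a given codeword outside a small set.

*Choice of the weights.* Let $g=\lceil\sqrt{2n}\rceil$ and take a prime $p$ with $2^{\lambda+g}<p\le2^{\lambda+g+1}$. Draw the $w_i$ independently and uniformly from $\{0,\dots,p-1\}$. Any $g+1$ labelsets that are affinely independent over $\mathbb F_p$ have equal weights with probability at most $p^{-g}$.

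There are at most $2^n\cdot2^n\cdot2^{\lambda g}$ tuples of $g+1$ codewords that agree outside some small set, and $2^{2n+\lambda g}p^{-g}<1$. We can therefore fix weights for which no such tuple is both affinely independent and of constant weight.

A point of an affine subspace of dimension less than $g$ is determined by fewer than $g$ fixed coordinates. Such a subspace thus contains at most $2^g$ labelsets, and we get:

(∗) A set of codewords that have equal weights and agree outside a small set has at most $2^g$ elements.

Let $\tau$ be the most frequent weight in $\mathcal L$, and let $E$ be the set of codewords of weight $\tau$. Then $|E|\ge2^\delta/(np)$.

*Counting nodes.* Remove the constants of $D$, make it smooth on all of $\mathbf Y$ by conjoining nodes $Y\vee\neg Y$, and make its $\wedge$-nodes binary. The result has $O(n(|D|+1))$ nodes.

Fix a certificate for each $\mathbf y\in E$ and descend from its root. At a $\vee$-node, follow the certificate. At a $\wedge$-node, move to a child whose variable set is not small, and stop if there is none. We never reach a leaf, and the complement of the current variable set is always small. We thus stop at a node $u=u_1\wedge u_2$ such that $\mathrm{var}(u_1)$, $\mathrm{var}(u_2)$ and $\mathbf Y\setminus\mathrm{var}(u)$ are all small.

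Let $E_u$ be the set of words that stop at $u$, and let $X$ be one of these three sets. For $\mathbf y,\mathbf y'\in E_u$, exchanging their parts on $X$ gives two models of $D$, because the corresponding parts of their certificates can be exchanged. Both are codewords of weight at most $\tau$. Their weights sum to $2\tau$, so both belong to $E$.

Fixing $\mathbf y$ and varying $\mathbf y'$, property (∗) shows that $E_u$ has at most $2^g$ projections on $X$. Hence $|E_u|\le2^{3g}$, and the number of nodes is at least
$$\frac{2^{\delta-3g}}{np}\ge\frac{2^{\omega-4g-2}}n.\qquad□$$

### 6.2 WINDOW TREES

We need codes with small circuits and a large value of $\omega$.

**Definition 3** (Window tree). *Let $\mathcal T$ be a rooted tree and let $(e_v)$ be the standard basis of $\mathbb F_2^{\mathcal T}$. A window tree of width $b$ assigns to each vertex $v$ a subspace $W_v$ of dimension at most $b$, called its window, such that*
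$$e_v\in W_v\subseteq W_{\mathrm{parent}(v)}+\langle e_v\rangle,$$
*with $W_v=\langle e_v\rangle$ at the root. Given a red and blue colouring of the vertices, the dimension of a colour is the dimension of the sum of its windows. We write $\omega(\mathcal T)$ for the minimum, over all colourings, of the larger of the two dimensions.*

**Lemma 7.** *If a window tree $\mathcal T$ of width $b$ has at most $tb$ vertices, then $\varphi(t)\ge\omega(\mathcal T)/(b+1)$. If each vertex has at most one child, the same bound holds for $\varphi_{\mathrm{seq}}(t)$.*

*Proof.* Fix $\mathcal T$ and let $q$ tend to infinity. A *message* is a linear map $x:\mathbb F_2^{\mathcal T}\to\mathbb F_2^q$. Its *state* $x_v$ at $v$ is its restriction to $W_v$. The states at $v$ form a space of dimension at most $bq$.

*The code.* Choose a linear map $\gamma_v$ from this space to $\mathbb F_2^{5bq}$ such that the images of any two nonzero states, possibly equal, have a 1 in a common position. A random map fails with probability at most $4^{bq}(3/4)^{5bq}<1$, so $\gamma_v$ exists. It is injective.

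For any partition of the $5bq$ positions into two sides, one side determines the state. Otherwise, two nonzero states would have images vanishing on opposite sides.

Let $\mathcal L$ consist of the words $(\gamma_v(x_v))_{v\in\mathcal T}$. It has length $n=O(q)$ and at most $2^{tbq}$ words. Given $X\subseteq\mathbf Y$, colour $v$ red if the positions of its block that lie in $X$ determine its state, and blue otherwise. Then $X$ determines $x$ on the sum of the red windows, and $\bar X$ determines it on the sum of the blue windows. Therefore $\omega(\mathcal L)\ge q\,\omega(\mathcal T)$.

*The circuit.* Let $\xi$ be a state at $v$, let $c$ be a child of $v$ and let $\alpha\in\mathbb F_2^q$. Since $e_c\notin W_v$, we can extend $\xi$ by $e_c\mapsto\alpha$ and restrict the result to $W_c$. Call this state $\xi^{c,\alpha}$. Define
$$\Gamma(v,\xi)=\gamma_v(\xi)\wedge\bigwedge_{c\text{ child of }v}\ \bigvee_{\alpha\in\mathbb F_2^q}\Gamma(c,\xi^{c,\alpha}),$$
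where $\gamma_v(\xi)$ stands for the literals that fix the block of $v$. Let $\kappa$ be the disjunction of $\Gamma(\mathrm{root},\xi)$ over all states $\xi$.

A certificate amounts to a choice of $x(e_v)$ for every $v$, so $\mathrm{mod}(\kappa)=\mathcal L$. The circuit is smooth and decomposable. It is deterministic because different values of $\alpha$ give different states, and hence different blocks. It is sequential if each vertex has at most one child.

Its size is at most $s=c_02^{(b+1)q}$ for a constant $c_0\ge1$, and $|\mathcal L|\le s^t$. By Lemma 6, some confidence set within $\mathcal L$ requires size $2^{q\omega(\mathcal T)-O(\sqrt q)}$. As $n=O(q)$, any bound $n^cs^e$ must have $e(b+1)\ge\omega(\mathcal T)$. □

Any rooted tree can be given **sliding windows** of width $b$: let $W_v$ be spanned by the basis vectors of $v$ and of its $b-1$ nearest proper ancestors, or all of them if there are fewer.

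**Lemma 8.** *Let $b\ge2$, $d\ge1$ and $L\ge db$. Replace each node of the complete ternary tree with levels $0,\dots,d$ by a downward chain of $L$ vertices. With sliding windows of width $b$, the resulting tree satisfies*
$$2\,\omega(\mathcal T)\ge|\mathcal T|+(b-1)\big(d-\log_3(4d)\big).$$

*Proof.* See Appendix A.2. □

### 6.3 THE COMPILATION EXPONENT

**Proposition 9.** *The following statements hold.*

1. *For $t\ge1$, $\varphi_{\mathrm{seq}}(t)=(t+1)/2$.*
2. *For $1\le t\le4$, $\varphi(t)=(2t+1)/3$.*
3. *For $t\ge4$,*
$$\frac{t+\log_3t}2-\log_3\log_3t-O(1)\ \le\ \varphi(t)\ \le\ \frac{t+\log_3t}2+1.$$

*Proof.* The first upper bound follows from Proposition 1 and Corollary 4. The other two follow from Proposition 5 with $j=1$ and $j=\lceil\log_3t\rceil$. For the lower bounds, we apply Lemma 7 to three families of window trees and let $b$ tend to infinity.

*1. A path.* Take a path of $m=\lfloor tb\rfloor$ vertices with sliding windows. If vertices $b,\dots,m$ have the same colour, that colour has dimension $m$. Otherwise, two consecutive ones have different colours and their windows share $b-1$ basis vectors, so the two dimensions sum to at least $m+b-1$. In both cases the larger dimension is at least $(m+b-1)/2$.

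*2. A tripod.* Take a path of $b$ vertices with sliding windows, ending at a vertex $z$. Attach to $z$ three legs of $L=\lfloor(t-1)b/3\rfloor\le b$ vertices each.

Identify $W_z$ with the homogeneous polynomials of degree $b-1$ in two variables over $\mathbb F_2$. Let $\pi_1,\pi_2,\pi_3$ be the three nonzero linear forms, and let $H_{i,h}\subseteq W_z$ consist of the multiples of $\pi_i^h$. The forms are pairwise coprime, so for $i\ne i'$ and $h,h'\le b$,
$$\dim H_{i,h}=b-h,\qquad\dim(H_{i,h}+H_{i',h'})=\min(b,\,2b-h-h').$$
The window of the $h$-th vertex of leg $i$ is spanned by $H_{i,h}$ and the basis vectors of the first $h$ vertices of that leg. This defines a window tree of width $b$.

We claim that $\omega(\mathcal T)\ge b+2L-1$, which gives the bound. This is clear for $L=0$. Otherwise, assume by symmetry that $z$ is red, and consider the tips of the legs.

- If at least two tips are red, red has dimension at least $b+2L$.
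- If all three tips are blue, blue has dimension at least $(b-L)+3L$.
- Otherwise, say that only the tip of leg 3 is red. Let $h_1,h_2$ be the first blue positions on legs 1 and 2. If $h_1+h_2\le b$, blue has dimension at least $b+2L$. If not, red has dimension at least $b+L+h_1+h_2-2\ge2b+L-1\ge b+2L-1$.

*3. A ternary tree.* Let $\theta_d=(3^{d+1}-1)/2$ and take the largest $d$ with $d\theta_d\le t$. Then $d\ge1$ and $d=\log_3t-\log_3\log_3t\pm O(1)$. Apply Lemma 8 with $L=\lfloor tb/\theta_d\rfloor\ge db$. The tree has $L\theta_d\le tb$ vertices, and $L\theta_d/b$ tends to $t$. Hence
$$\varphi(t)\ge\tfrac12\big(t+d-\log_3(4d)\big).\qquad□$$

**Corollary 10.** *For every $\varepsilon>0$, all confidence sets have sd-DNNFs of size $s^{O(1)}K^{1/2+\varepsilon}$. There is no constant $c$ such that they all have DNNFs of size at most $s^c\sqrt K$.*

*Proof.* The first claim follows from Proposition 5. A constant $c$ as in the second would give $\varphi(t)\le t/2+c$ for all $t$, contradicting Proposition 9. □

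## 7 CONCLUSION

We have shown that a confidence set can be counted exactly and compiled into a tractable circuit in time close to the square root of its cardinality. We determined the optimal compiled size for sequential circuits, and for general circuits when $K\le s^4$. For larger sets, we determined the exponent of $s$ up to an additive $O(\log\log t)$, which remains to be closed.

Our results are theoretical. The construction of Example 1 is simple to implement, but the polynomial factors of Lemma 2 are large and we have not run experiments. Moreover, the lower bounds concern circuit size and do not limit the time needed for counting alone. A recent preprint reports a subset sum algorithm faster than meet-in-the-middle [OpenAI, 2026], so it is natural to ask whether $K$ can be computed in time $s^{O(1)}K^{1/2-\varepsilon}$.

## A PROOFS

### A.1 PROOF OF LEMMA 2

*Shortening certificates.* Remove unsatisfiable nodes and nodes without variables, bypass unary nodes, and make $\wedge$-nodes binary. In a sequential circuit, do the last step by separating one literal at a time.

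Associate a sequence with each node $u$. It is $(u)$ if $u$ is not a $\vee$-node, and the concatenation of the sequences of its children otherwise. The members of this sequence are satisfiable and their models partition $\mathrm{mod}(u)$, so there are at most $2^n$ of them. Store them at the leaves of an AVL tree, which has height $O(n)$.

Two AVL trees of height $O(n)$ can be concatenated in time $O(n)$, by creating $O(n)$ nodes and leaving the existing ones unchanged [Rytter, 2003]. Build all the trees bottom-up in this way, and replace each $\vee$-node by its tree, read as a tree of $\vee$-nodes.

The result is an equivalent binary sd-DNNF of size $O(ns)$, whose chains of $\vee$-nodes have length $O(n)$. A certificate has $n$ leaves and $n-1$ conjunctions, and therefore $O(n^2)$ nodes.

*Grouping models.* Let $h(u)$ be the largest number of internal nodes in a certificate of $u$. Put $h=h(\mathrm{root})$ and $\rho=1+1/h$. Let $F_u(x)$ be the number of models of $u$ of weight at most $x$.

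Working bottom-up, we partition $\mathrm{mod}(u)$ into classes. Each class $c$ is represented by a node and has a value $v(c)$ that is at most the weight of each of its models. We maintain, for all $x$,
$$G_u(x):=\sum_{c:\ v(c)\le x}\#c\ \le\ \rho^{h(u)}F_u(x).\tag{2}$$

A literal is its own class, with its weight as value. At an internal node we first form *candidates*. For $u=u_1\vee u_2$, these are the classes of the two children. For $u=u_1\wedge u_2$, they are the conjunctions $c_1\wedge c_2$ of a class of each child, with value $v(c_1)+v(c_2)$.

The candidates satisfy Equation 2 with exponent $h(u)-1$. For a $\vee$-node this follows by addition. For a $\wedge$-node,
$$\begin{aligned}\sum_{c_1}\#c_1\cdot G_{u_2}(x-v(c_1))&\le\rho^{h(u_2)}\sum_{c_1}\#c_1\cdot F_{u_2}(x-v(c_1))\\&=\rho^{h(u_2)}\sum_{\mathbf z\in\mathrm{mod}(u_2)}G_{u_1}(x-w(\mathbf z))\\&\le\rho^{h(u_1)+h(u_2)}F_u(x).\end{aligned}$$

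Sort the candidates by value, and let $N_i$ be the total number of models of the first $i$. Group together the candidates with the same $\lfloor\log_\rho N_i\rfloor$. Each group becomes a class, represented by the disjunction of its members and given the value of its first member.

Within a group, the last $N_i$ is at most $\rho$ times the first. Grouping thus multiplies the left side of Equation 2 by at most $\rho$, which proves the invariant. Each node has at most $1+nh$ classes, so the construction takes time $O^*(s)$ and has depth $O(h)$.

*Selecting classes.* Sort the classes of the root by value. Let $\kappa'$ be the disjunction of the longest initial segment with at most $3k$ models in total.

If $x$ is the largest weight in $\mathrm{Top}_k$, then $G_{\mathrm{root}}(x)\le\rho^hk\le3k$. The segment therefore includes every class of value at most $x$, and hence all of $\mathrm{Top}_k$. The circuit $\kappa'$ is normal, and every step preserves sequentiality. □

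### A.2 PROOF OF LEMMA 8

Fix a colouring and identify each window with its set of vertices. Let $Z$ be the set of *shared* vertices, which lie in both a red and a blue window. Give every other vertex the sign $+1$ if it lies only in red windows, and $-1$ otherwise. Let $\Delta$ be the sum of the signs. The larger of the two dimensions is
$$\tfrac12\big(|\mathcal T|+|Z|+|\Delta|\big).$$
We may assume that $|Z|+|\Delta|<(b-1)d$, since otherwise we are done. In particular $|Z|+|\Delta|<L$.

*Sign changes are costly.* A downward path between two unshared vertices of opposite signs has at least $b-1$ shared vertices in its interior. Indeed, take two successive unshared vertices of opposite signs on this path. They cannot lie in a common window, so their distance is at least $b$.

Every chain has an unshared vertex. Choose one in the chain of each node $u$ of the ternary tree, and let $\sigma(u)$ be its sign. Call $u$ *mixed* if one of its children has the opposite sign, and let $m$ be the number of mixed nodes.

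For each mixed node, take the path from its chosen vertex to that of such a child. These paths have disjoint interiors, so
$$(b-1)m\le|Z|.\tag{3}$$
In particular $m<d$. For the same reason, fewer than $d$ chains contain both signs.

*The signs are almost balanced.* Put $\Sigma=\sum_u\sigma(u)$. Comparing each vertex with the chosen vertex of its chain gives $|\Delta-L\Sigma|\le|Z|+2Ld$. Hence $|\Sigma|<2d+1$, that is, $|\Sigma|\le2d$.

Let $\Sigma_i$ be the sum of $\sigma$ on level $i$, and let $m_i$ be the number of mixed nodes on that level. Each $\Sigma_i$ is odd, and
$$|\Sigma_{i+1}-3\Sigma_i|\le6m_i.\tag{4}$$
Summing over $i<d$ gives $|3\Sigma_d-2\Sigma-\Sigma_0|\le6m$, and therefore $|\Sigma_d|\le4d$.

*Balance requires many mixed nodes.* We claim that $|\Sigma_{i+1}|\ge3^{1-m_i}|\Sigma_i|$. If $m_i=0$, this is Equation 4. If $m_i\ge1$ and $|\Sigma_i|\le3^{m_i-1}$, it holds because $\Sigma_{i+1}$ is odd. In the remaining case, parity gives $|\Sigma_i|\ge3^{m_i-1}+2\ge2m_i+1$, so
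$$|\Sigma_{i+1}|\ge3|\Sigma_i|-6m_i\ge\frac{3|\Sigma_i|}{2m_i+1}\ge3^{1-m_i}|\Sigma_i|.$$

Multiplying over all levels gives $3^{d-m}\le|\Sigma_d|\le4d$. Thus $m\ge d-\log_3(4d)$, and Equation 3 concludes the proof. □
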